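# A Short Proof of the Overlap Threshold for Radon Basis Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Radon basis pursuit recovers weighted groups of size $k$ from their $j$-wise interactions, where $2\le j<k$. Its main theorem says that $j-2$ is the largest bound on the overlaps between groups that guarantees the irrepresentable condition in networks of every size. We give a short proof. One conditional probability shows that overlaps of at most $r\le j-1$ make the irrepresentable constant at most $(k-j)/(k-r-1)$, and one linear equation shows that the threshold is sharp. For overlaps of at most $j-2$, exact recovery then follows from the triangle inequality. So does stable recovery, when the tolerance of the linear program is at least the noise level, with no restriction on the number of groups.

## 1 Introduction

This paper concerns the recovery of groups, or cliques, in a network when only interactions among a few members at a time are visible. The manuscript [1] and the later article of Jiang, Yao, Liu and Guibas [2] show that a linear program solves this problem when the groups have equal size and small overlaps. One of their examples already displays the idea of our proof.

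**Motivating example (Two Teams).** Ten players form two teams of five, and we observe interactions between pairs. Consider a false team, that is, any other set of five players, and draw two of its members in turn. The first player determines a true team. At least one of the four remaining players is outside that team. So the two players drawn are teammates with probability at most $3/4$. This probability is exactly the quantity that the irrepresentable condition requires to be less than $1$.

The same reasoning works for all sizes. We use it to prove the main theorem of [1], namely Theorem 2 there, including all three parts of its Lemma 1. We then derive the recovery guarantees for cliques with small overlaps. The argument is simpler than that of [1] in three places.

- **The threshold.** In [1], a count of disjoint families gives a non-strict bound, and a separate exchange argument makes it strict. Here one estimate gives both bounds, with an explicit gap.
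- **Sharpness.** In [1], two examples are treated separately, one by writing out an inverse Gram matrix. We keep these examples and verify both by one substitution.
- **Recovery.** In [1], exact recovery uses a dual certificate, the regularization path uses the KKT conditions and strict complementarity, and stability uses a further estimate of a bilinear form. Here all three come from one triangle inequality. This also removes the restriction on the number of cliques in the stability theorem.

The article [2] restates the theorem and sets up its proof as in [1]. We know of no simpler earlier proof.

Several ingredients are borrowed. The orthogonality of the true columns and the counting interpretation of the row sums are from [1]. Random orderings are familiar from Lubell's proof of Sperner's theorem [3]. The observation that $r+1$ points determine at most one block is the basis of the classical packing bound. The passage to stable recovery is the standard null space and cone argument [4, 5], for which we claim no novelty; see also [6] on recovery for structured supports. No result of these works is assumed. The dual certificate criterion for general matrices [1, Theorem 1] is not needed, and we do not reprove it.

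Section 2 fixes the model. Section 3 states the main theorem and exact recovery, Section 4 treats bounded noise, and Section 5 returns to the two teams. The remaining proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 The Radon Basis

Fix integers $2\le j<k\le n$ and put $m=\binom kj$. A *clique* is a $k$-subset of $\{1,\dots,n\}$. The matrix $A$ has a row for each $j$-subset $\rho$ and a column $a_\sigma$ for each clique $\sigma$. Its entry is $1/\sqrt m$ if $\rho\subset\sigma$, and $0$ otherwise. Thus

$$
\langle a_\sigma,a_\tau\rangle=\frac1m\binom{|\sigma\cap\tau|}{j}, \tag{1}
$$

which is the probability that a uniformly random $j$-subset of $\tau$ lies in $\sigma$.

The unknown signal $x_0\neq0$ assigns a real weight to each clique. Write $T=\operatorname{supp}(x_0)$ and $s=|T|$. We say that $T$ has *overlaps at most $r$* if any two distinct members share at most $r$ points.

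### 2.2 Reconstruction Programs

Given data $b$ and a tolerance $\delta\ge0$, the program of [1] is

$$
\mathcal P_{1,\delta}:\qquad \min\|x\|_1\quad\text{subject to}\quad\|Ax-b\|_\infty\le\delta .
$$

The case $\delta=0$ is basis pursuit, denoted by $\mathcal P_1$.

## 3 Exact Recovery Conditions

### 3.1 Irrepresentable Condition

Let $A_T$ and $A_{T^c}$ consist of the columns inside and outside $T$, and let $G=A_T^*A_T$. When $G$ is invertible, set

$$
\alpha=\|A_{T^c}^*A_TG^{-1}\|_\infty .
$$

Here $*$ is the transpose and the norm is the largest absolute row sum, taken to be $0$ if $T^c$ is empty. The *irrepresentable condition* says that $G$ is invertible and $\alpha<1$. It is also known as Tropp's exact recovery condition [7].

### 3.2 Groups of Equal Size

**Theorem 1** (Theorem 2 and Lemma 1 of [1]). *Let $2\le j<k$.*

1. *If $T$ has overlaps at most $j-2$, then $G=I$ and $\alpha<1$.*
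2. *If $T$ has overlaps at most $j-1$, then $G=I$ and $\alpha\le1$. For all large $n$, some such $T$ has $\alpha=1$.*
3. *For all large $n$, some $T$ with overlaps at most $j$ has $G$ invertible and $\alpha>1$.*

*Hence $j-2$ is the largest overlap bound that guarantees the irrepresentable condition for every $n$.*

The theorem is read off from two formulas.

**Lemma 1.** *If $T$ has overlaps at most $r$, where $0\le r\le j-1$, then $G=I$ and*

$$
\alpha\le\frac{k-j}{k-r-1}.
$$

**Lemma 2.** *Fix a clique $\tau$. Form $T$ by extending each $j$-subset $\rho$ of $\tau$ to $q_\rho\ge1$ cliques, each time adding $k-j$ points that lie outside $\tau$ and have not been used before. This is possible when $n\ge k+(k-j)\sum_\rho q_\rho$. Then $G$ is invertible and*

$$
\alpha\ge\sum_\rho\frac{q_\rho}{m+q_\rho-1}.
$$

**Proof of Theorem 1.** The upper bounds are Lemma 1 with $r=j-2$ and $r=j-1$. In Lemma 2, taking every $q_\rho=1$ gives overlaps at most $j-1$ and a sum equal to $1$. Raising one $q_\rho$ to $2$ gives overlaps at most $j$ and replaces a term $1/m$ by the larger term $2/(m+1)$. ∎

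Below the threshold, the whole noiseless regularization path is explicit.

**Corollary 1.** *Suppose that $T$ has overlaps at most $j-2$ and $b=Ax_0$. For each $\delta\ge0$, the unique solution of $\mathcal P_{1,\delta}$ is the vector $y$ given by*

$$
y_\sigma=\operatorname{sgn}(x_{0,\sigma})\max\{|x_{0,\sigma}|-\delta\sqrt m,\ 0\}.
$$

*In particular, $x_0$ is the unique solution of $\mathcal P_1$.*

## 4 Stable Recovery with Bounded Noise

**Theorem 2.** *Let $b=Ax_0+z$ with $\|z\|_\infty\le\epsilon\le\delta$, and let $\hat x$ solve $\mathcal P_{1,\delta}$. If the irrepresentable condition holds, then*

$$
\|\hat x-x_0\|_1\le\frac{2s(\epsilon+\delta)}{1-\alpha}\,\|G^{-1}A_T^*\|_\infty. \tag{2}
$$

*This part holds for any real matrix $A$. For the Radon matrix, if $T$ has overlaps at most $j-2$, then*

$$
\|\hat x-x_0\|_1\le\frac{2s\sqrt m\,(\epsilon+\delta)}{1-\alpha}\le 2(k-j+1)\,s\sqrt m\,(\epsilon+\delta). \tag{3}
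$$

Taking $\epsilon=\delta=0$ in (2) gives exact recovery under the irrepresentable condition alone. Lemma A-3 and Theorem 3 of [1] have $1-\alpha s$ in place of $1-\alpha$ and need $\alpha s<1$, so they follow from (2) and (3).

The hypothesis $\epsilon\le\delta$ makes $x_0$ feasible and is used tacitly in [1]. It cannot be dropped. If $\delta<\epsilon$ and every entry of $z$ equals $\epsilon$, then every feasible $x$ satisfies $\|x-x_0\|_1\ge(\epsilon-\delta)\binom nj/\sqrt m$, which is unbounded in $n$.

The special case $k=j+1$ likewise no longer needs the restriction $s<j+1$ of [1, Corollary 2].

**Corollary 2.** *In the setting of Theorem 2, suppose that $k=j+1$ and $T$ has overlaps at most $j-2$. Then $\alpha\le1/(j+1)$ and*

$$
\|\hat x-x_0\|_1\le\frac{2(j+1)^{3/2}}{j}\,s(\epsilon+\delta).
$$

## 5 Application Example

For the two teams, $j=2$, $k=5$, $m=10$ and $s=2$. A false team splits between the true ones as $4+1$ or $3+2$. The corresponding row sums are $6/10$ and $4/10$, so $\alpha=3/5$. Since $\alpha s=6/5$, the stability theorem of [1] does not cover this example. Theorem 2 does, and gives

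$$
\|\hat x-x_0\|_1\le10\sqrt{10}\,(\epsilon+\delta)\qquad\text{whenever }\|z\|_\infty\le\epsilon\le\delta .
$$

## 6 Conclusion

When overlaps are at most $j-2$, any $j-1$ points of a false clique single out at most one true clique. The $j$-th point then has probability at least $1/(k-j+1)$ of falling outside it. This gap gives the irrepresentable condition and controls the error under bounded noise.

## References

[1] Source manuscript on identifying common interest groups by Radon basis pursuit. The copy consulted has no title or author line; it appears to be an early version of [2].

[2] X. Jiang, Y. Yao, H. Liu and L. Guibas. Compressive network analysis. arXiv:1104.4605, 2011. See also their paper Detecting network cliques with Radon basis pursuit, *AISTATS*, PMLR 22:565–573, 2012.

[3] D. Lubell. A short proof of Sperner's lemma. *J. Combin. Theory* 1:299, 1966.

[4] E. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* 59:1207–1223, 2006.

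[5] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*, Chapter 4. Birkhäuser, 2013.

[6] R. Gribonval and M. Nielsen. Beyond sparsity: recovering structured representations by $\ell^1$ minimization and greedy algorithms. *Adv. Comput. Math.* 28:23–41, 2008.

[7] J. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory* 50:2231–2242, 2004.

## A. Appendix

The main theorem uses only A.1 and A.2.

### A.1 Proof of Lemma 1

Since $r<j$, equation (1) gives $G=I$. Fix $\tau\notin T$ and order its points uniformly at random. By (1), the sum of row $\tau$ of the nonnegative matrix $A_{T^c}^*A_T$ is the expected number of members of $T$ that contain the first $j$ points.

Condition on the first $r+1\le j$ points. At most one $\sigma\in T$ contains them. If there is one, choose $u\in\tau\setminus\sigma$. The point $u$ is equally likely to occupy any of the remaining $k-r-1$ positions, and $\sigma$ can contain the first $j$ points only if $u$ occupies one of the last $k-j$. So the expectation is at most $(k-j)/(k-r-1)$. ∎

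### A.2 Proof of Lemma 2

Each member of $T$ has a $j$-subset lying in no other member, namely any one that contains an added point. So the columns of $A_T$ are independent and $G$ is invertible.

By (1), the row of $G$ for a clique built on $\rho$ has $1$ on the diagonal, $1/m$ at the other $q_\rho-1$ cliques built on $\rho$, and $0$ elsewhere. Let the vector $c$ take the value $1/(m+q_\rho-1)$ at each clique built on $\rho$. Then

$$
Gc=\tfrac1m\mathbf 1=A_T^*a_\tau .
$$

Hence $c^*$ is row $\tau$ of $A_{T^c}^*A_TG^{-1}$, and $\alpha\ge\|c\|_1$, which is the stated sum. ∎

### A.3 Proof of Theorem 2 and Corollary 2

Put $B=G^{-1}A_T^*$. Then $BA_T=I$, and by the definition of $\alpha$ every column of $BA_{T^c}$ has $\ell_1$ norm at most $\alpha$. The triangle inequality therefore gives, for every vector $h$,

$$
\|BAh-h_T\|_1\le\alpha\|h_{T^c}\|_1 . \tag{4}
$$

Take $h=\hat x-x_0$, so that $\|Ah\|_\infty\le\epsilon+\delta$. Since $x_0$ is feasible,

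$$
\|x_0\|_1\ge\|\hat x\|_1\ge\|x_0\|_1-\|h_T\|_1+\|h_{T^c}\|_1 ,
$$

and thus $\|h_{T^c}\|_1\le\|h_T\|_1$. As $B$ has $s$ rows, (4) now yields

$$
(1-\alpha)\|h_T\|_1\le\|BAh\|_1\le s\|B\|_\infty(\epsilon+\delta).
$$

Together with $\|h\|_1\le2\|h_T\|_1$, this proves (2). For overlaps at most $j-2$, Lemma 1 gives $1-\alpha\ge1/(k-j+1)$ and $B=A_T^*$. Hence $\|B\|_\infty=\sqrt m$, and (3) follows. ∎

For Corollary 2, let $\tau\notin T$ have $j+1$ points. Two distinct $j$-subsets of $\tau$ share $j-1$ points and have union $\tau$. If both lay in members of $T$, those members would coincide and equal $\tau$, which is impossible. So at most one $j$-subset of $\tau$ lies in a member of $T$, and that member is unique. By (1), $\alpha\le1/(j+1)$. Substituting in (3) gives the error bound. ∎

### A.4 Proof of Corollary 1

The columns of $A_T$ have disjoint supports, and $y-x_0$ is supported on $T$ with entries of modulus at most $\delta\sqrt m$. So $y$ is feasible.

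Let $x$ be any feasible vector and put $v=A_T^*Ax$. Since $A_T^*b=(x_0)_T$ and $\|A_T^*\|_\infty=\sqrt m$, each $v_\sigma$ lies in the closed interval of radius $\delta\sqrt m$ about $x_{0,\sigma}$. The unique point of least modulus in that interval is $y_\sigma$. Applying (4) with $h=x$ and $B=A_T^*$, we get

$$
\|y\|_1\le\|v\|_1\le\|x_T\|_1+\alpha\|x_{T^c}\|_1\le\|x\|_1 .
$$

So $y$ is optimal. If $x$ is also optimal, equality holds throughout. The first equality gives $v=y_T$. The last gives $x_{T^c}=0$, because $\alpha<1$, and therefore $v=x_T$. Hence $x=y$. ∎
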